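\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,textcomp,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cc}{\text{\textup{\textcent}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dnorm}[1]{\lVert#1\rVert_\star}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dom}{dom}

\title{The Capra-subdifferential of the $\ell_0$ pseudonorm\\
for symmetric and matroid source norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every norm on $\RR^d$, called a source norm, defines a Capra (constant along
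primal rays) coupling, and with it a subdifferential of the $\ell_0$
pseudonorm. Le Franc, Chancelier and De Lara computed this subdifferential, its
domain and the Capra-biconjugate of $\ell_0$ for the $\ell_p$ source norms. We
extend their theorem to the norms built from an arbitrary symmetric norm and an
arbitrary loopless matroid. These include all symmetric norms and many norms
with no permutation symmetry. For the matroid version of the $\ell_p$ norm, with
$1<p<\infty$, the biconjugate is the matroid rank of the support, and $\ell_0$
is subdifferentiable exactly at the vectors with independent support. We also
prove a converse: if the dual norm is submodular and sorting determines one
candidate support of each size, then the source norm is governed by a matroid
and our subdifferential formula applies.
\end{abstract}

\section{Introduction}

The sparsity of a vector is measured by its number of nonzero entries, the
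$\ell_0$ pseudonorm. The subdifferential of convex analysis says little about
this function, since it is empty away from the origin. Chancelier and De Lara
\cite{CDL21,CDL22a,CDL22b} replaced the scalar product by the Capra coupling,
which depends on a source norm. They showed that $\ell_0$ has Capra-subgradients
everywhere when this norm and its dual are orthant-strictly monotonic. Their
general expression for the subdifferential involves a maximum over all supports.
Le Franc, Chancelier and De Lara \cite{LCD} made it explicit for the $\ell_p$
source norms and found three regimes: $p=1$, $1<p<\infty$ and $p=\infty$. Other
works treat the rank of matrices \cite{BCDP}, cutting plane methods \cite{RCDL}
and Capra-convex sets \cite{CDLR}. To our knowledge, the explicit description of
\cite{LCD} has not been extended to other source norms in the literature.

We give such a description for a class of source norms that we call
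\emph{greedy}. It contains a norm for every pair formed by a symmetric norm and
a loopless matroid. The whole main theorem of \cite{LCD} is a special case. In
particular, its regimes $p=1$ and $1<p<\infty$ become two instances of one
identity, which says that the biconjugate of $\ell_0$ is the matroid rank of the
support. We then show that matroids are necessary. Among source norms with a
submodular dual, the greedy norms are exactly those for which sorting determines
one candidate support of each size. Among unweighted latent group $\ell_p$
norms, the biconjugate is integer valued exactly when the groups generate a
matroid.

Several ingredients are borrowed. Beck and Hallak \cite{BH16,BH18} showed that
sorting finds optimal supports over symmetric sets, and used a
submodularity-like property to shorten the search over sparsity levels. The
optimality of the greedy algorithm, and its converse for set systems, are
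classical \cite{Gale,Edmonds}. Our transfer formula is modeled on von Neumann's
trace inequality and on Lewis's conjugacy formula for matrices \cite{Lewis}. Its
proof uses the principal partition of a matroid (see \cite{Fujishige}), which
also underlies the computation of related norms in \cite{OB}. Latent group norms
come from \cite{OJV}, and submodular norms are studied in \cite{PRS}.

Section~\ref{sec:background} recalls the Capra conjugacy.
Section~\ref{sec:main} states and proves our two theorems.
Section~\ref{sec:discussion} works out examples and discusses the assumptions.

\section{Background on the Capra coupling and the $\ell_0$ pseudonorm}
\label{sec:background}

We write $[d]=\{1,\dots,d\}$, and $K+j$, $K-i$ for $K\cup\{j\}$,
$K\setminus\{i\}$. The canonical basis of $\RR^d$ is $(e_i)$. We set
$y_K=\sum_{i\in K}y_ie_i$, $\one_K=\sum_{i\in K}e_i$,
$\supp x=\{i:x_i\ne0\}$ and $\ell_0(x)=|\supp x|$. A permutation $\nu$ of $[d]$
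\emph{sorts} $y$ if $|y_{\nu(1)}|\ge\dots\ge|y_{\nu(d)}|$.

The source norm is $\norm{\cdot}$, its unit ball is $\BB$, and its dual is
$\dnorm{\cdot}$. For $x\neq0$, the normal cone $N_\BB(x/\norm{x})$ is the set of
$y$ with $\langle x,y\rangle=\norm{x}\dnorm{y}$. All source norms below are
\emph{absolute}, that is, invariant under sign changes of the coordinates. Such
a norm and its dual are nondecreasing in the modulus of each coordinate. An
absolute norm is \emph{strictly monotonic} if it is strictly increasing in each
modulus, and \emph{symmetric} if it is invariant under permutations.

\subsection{Capra conjugacies}

\begin{definition}[\cite{CDL22a}]
The \emph{Capra coupling} is $\cc(x,y)=\langle x,y\rangle/\norm{x}$ for
$x\ne0$, and $\cc(0,y)=0$. The conjugate, biconjugate and subdifferential of
$\ell_0$ are
\begin{gather*}
\ell_0^{\cc}(y)=\sup_x\bigl(\cc(x,y)-\ell_0(x)\bigr),\qquad
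\ell_0^{\cc\cc'}(x)=\sup_y\bigl(\cc(x,y)-\ell_0^{\cc}(y)\bigr),\\
\partial_{\cc}\ell_0(x)=\bigl\{y:\ell_0^{\cc}(y)=\cc(x,y)-\ell_0(x)\bigr\}.
\end{gather*}
We write $\dom\partial_{\cc}\ell_0$ for the set where the subdifferential is
nonempty.
\end{definition}

One has $\ell_0^{\cc\cc'}\le\ell_0$, with equality on
$\dom\partial_{\cc}\ell_0$, and $0\in\partial_{\cc}\ell_0(0)$. If $^*$ denotes
the Fenchel conjugate, then
\begin{equation}\label{eq:fenchel}
\ell_0^{\cc\cc'}(x)=(\ell_0^{\cc})^*\bigl(x/\norm{x}\bigr),\qquad x\neq0 .
\end{equation}
For an absolute source norm, the dual coordinate-$k$ norms of \cite{CDL22a} are
\[
\tau_k(y)=\max_{|K|\le k}\dnorm{y_K},\qquad k=0,1,2,\dots
\]
The maximum of $\cc(x,y)$ over the vectors $x$ supported in $K$ is
$\dnorm{y_K}$. Hence
\begin{equation}\label{eq:conj}
\ell_0^{\cc}(y)=\max_{K\subseteq[d]}\bigl(\dnorm{y_K}-|K|\bigr)
=\max_{k\ge0}\bigl(\tau_k(y)-k\bigr),
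\end{equation}
and the maximizing sets $K$ are exactly the supports of the vectors $x$ with
$y\in\partial_{\cc}\ell_0(x)$.

\subsection{Known results on the Capra-subdifferentiability of $\ell_0$}

We use the following result, which we state for absolute norms.

\begin{theorem}[from \cite{CDL22b}]\label{th:known}
If the source norm and its dual are strictly monotonic, then
$\dom\partial_{\cc}\ell_0=\RR^d$ and $\ell_0^{\cc\cc'}=\ell_0$.
\end{theorem}

For the $\ell_p$ source norm, the main theorem of \cite{LCD} gives the
biconjugate at $x\ne0$ as $1$, $\ell_0(x)$ or $\norm{x}_1/\norm{x}_\infty$,
according as $p=1$, $1<p<\infty$ or $p=\infty$. The respective domains are
$\{\ell_0\le1\}$, $\RR^d$ and $\bigcup_{\lambda>0}\{-\lambda,0,\lambda\}^d$. For
$p>1$ and $x\ne0$ in the domain, with support $L$ of size $l$, it characterizes
$y\in\partial_{\cc}\ell_0(x)$ by three conditions:
$y_L\in N_\BB(x/\norm{x})$; $|y_j|\le|y_i|$ for $i\in L$ and $j\notin L$; and
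$\tau_{l+1}(y)-\tau_l(y)\le1\le\tau_k(y)-\tau_{k-1}(y)$ for $1\le k\le l$.

\section{Capra-subdifferential of $\ell_0$ for the greedy source norms}
\label{sec:main}

Let $M$ be a loopless matroid on $[d]$, with independent sets $\cI$, rank
function $\rk$ and rank $r=\rk([d])$. The matroid facts we need are collected in
Appendix~\ref{app}. Given a permutation $\nu$, the \emph{greedy scan} visits
$\nu(1),\dots,\nu(d)$ and keeps an element whenever the kept set remains
independent. Let $G_k(\nu)$ be the set of the first $\min(k,r)$ elements kept.

\begin{definition}
An absolute source norm is \emph{$M$-greedy} if
$\tau_k(y)=\dnorm{y_{G_k(\nu)}}$ for all $k$, all $y$ and all $\nu$ sorting $y$.
\end{definition}

\begin{definition}
Let $S$ be a symmetric norm on $\RR^r$, with dual $S_\star$. The \emph{matroid
norm} of $(M,S)$ is the absolute norm on $\RR^d$ whose dual is
\[
\dnorm{y}=\max_{I\in\cI}S_\star\bigl((y_i)_{i\in I},0,\dots,0\bigr).
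\]
We write $\cc_S$ for the Capra coupling on $\RR^r$ with source norm $S$.
\end{definition}

For the free matroid, in which all sets are independent, the matroid norm is $S$
itself.

We attach to $M$ two maps from $\RR^d$ to $\RR_+^r$. For a dual vector $y$, let
$\gamma_k(y)=|y_i|$, where $i$ is the $k$th element kept by a greedy scan that
sorts $y$. For a primal vector $x$, let $\Lambda_x$ be the least concave
function on $[0,r]$ such that $\Lambda_x(\rk A)\ge\norm{x_A}_1$ for all
$A\subseteq[d]$, and let $\pi_k(x)=\Lambda_x(k)-\Lambda_x(k-1)$. For the free
matroid, both maps are the nonincreasing rearrangement of the moduli.

Finally, an absolute norm $h$ is \emph{submodular} if
$h(y\vee z)+h(y\wedge z)\le h(y)+h(z)$ on $\RR^d_+$, where $\vee$ and $\wedge$
are the entrywise maximum and minimum. This implies
\begin{equation}\label{eq:sub}
h(y'+te_j)-h(y')\le h(y+te_j)-h(y)
\qquad\text{if }0\le y\le y',\ y'_j=0,\ t\ge0 .
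\end{equation}

Our main result is the following.

\begin{theorem}\label{th:main}
For $x\in\RR^d$, write $L=\supp x$ and $l=\ell_0(x)$.
\begin{enumerate}
\item[\textup{(a)}] Let the source norm be $M$-greedy. Then
$\partial_{\cc}\ell_0(0)=\{y:\tau_1(y)\le1\}$, and $\partial_{\cc}\ell_0(x)$ is
empty if $L\notin\cI$. If $x\neq0$ and $L\in\cI$, then
\begin{equation}\label{eq:main}
y\in\partial_{\cc}\ell_0(x)\iff
\begin{cases}
y_L\in N_\BB(x/\norm{x}),\\
|y_j|\le|y_i|\quad\text{for all $i\in L$, $j\notin L$ with }L-i+j\in\cI,\\
\tau_k(y)-k\le\tau_l(y)-l\quad\text{for }0\le k\le r .
\end{cases}
\end{equation}
This set is nonempty if and only if some $u\in N_\BB(x/\norm{x})$ supported in
$L$ satisfies $\tau_{l-1}(u)<\tau_l(u)$. If the dual norm is submodular, the last
line of \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:two}
\tau_{l+1}(y)-\tau_l(y)\le1\le\tau_l(y)-\tau_{l-1}(y).
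\end{equation}

\item[\textup{(b)}] Let the source norm be the matroid norm of $(M,S)$, for any
symmetric norm $S$. Then it is $M$-greedy, with $\norm{x}=S(\pi(x))$ and
$\tau_k(y)=S_\star(\gamma_1(y),\dots,\gamma_k(y),0,\dots,0)$ for $k\le r$.
Moreover,
\begin{equation}\label{eq:transfer}
\ell_0^{\cc\cc'}=\ell_0^{\cc_S\cc_S'}\circ\pi,\qquad
\dom\partial_{\cc}\ell_0
=\bigl\{x:L\in\cI,\ \pi(x)\in\dom\partial_{\cc_S}\ell_0\bigr\}.
\end{equation}
If $S$ and $S_\star$ are strictly monotonic, then
\begin{equation}\label{eq:rank}
\ell_0^{\cc\cc'}(x)=\rk(\supp x),\qquad
\dom\partial_{\cc}\ell_0=\{x:\supp x\in\cI\}.
\end{equation}

\item[\textup{(c)}] Let $1=w_1\ge\dots\ge w_r>0$ and $1\le q<\infty$, and take
the matroid norm with dual
$\dnorm{y}=(\sum_{k=1}^r w_k\gamma_k(y)^q)^{1/q}$. This dual is submodular, and
\eqref{eq:two} reads
\begin{align*}
w_l\gamma_l(y)^q&\ge(\tau_{l-1}(y)+1)^q-\tau_{l-1}(y)^q,\\
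w_{l+1}\gamma_{l+1}(y)^q&\le(\tau_l(y)+1)^q-\tau_l(y)^q\qquad(\text{if }l<r).
\end{align*}
If $q>1$, then \eqref{eq:rank} holds. If $q=1$, let $W$ be the piecewise linear
interpolation on $[0,r]$ of $W(k)=w_1+\dots+w_k$. Then, for $x\ne0$,
\begin{equation}\label{eq:W}
\ell_0^{\cc\cc'}(x)=W^{-1}\Bigl(\frac{\norm{x}_1}{\norm{x}}\Bigr),\qquad
\partial_{\cc}\ell_0(x)\ne\emptyset\iff
L\in\cI\text{ and }\norm{x}_1=W(l)\norm{x}.
\end{equation}
\end{enumerate}
\end{theorem}

The theorem of \cite{LCD} is the case $w\equiv1$. For $p>1$, take the free
matroid and $1/p+1/q=1$. For $p=1$, take the loopless matroid of rank one.

What makes the formulas of \cite{LCD} explicit is that sorting $y$ leaves one
candidate support of each size. To state a converse, we isolate this property
without any reference to matroids.

\begin{definition}
The Capra-subdifferential of $\ell_0$ is \emph{ordinal} if, for each permutation
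$\nu$, there are sets $K_0,\dots,K_d$ with $|K_k|=k$ and the following property:
every $y$ sorted by $\nu$ belongs to $\partial_{\cc}\ell_0(x)$ for some $x$ whose
support is one of these sets.
\end{definition}

The sets $K_k$ need not be nested, and they may depend on $\nu$ in any way.

\begin{theorem}\label{th:converse}
\textup{(a)} Let the source norm be absolute, with a submodular dual. Let
$\cI_\star$ be the family of sets $A$ such that
$\dnorm{\one_{A-i}}<\dnorm{\one_A}$ for all $i\in A$. The following are
equivalent.
\begin{enumerate}
\item[\textup{(i)}] The Capra-subdifferential of $\ell_0$ is ordinal.
\item[\textup{(ii)}] If $y\in\RR^d_+$ has support $I$, if $t>0$ is at most every
nonzero entry of $y$, and if $j,j'\notin I$ with $I+j\in\cI_\star$, then
$\dnorm{y+te_{j'}}\le\dnorm{y+te_j}$.
\item[\textup{(iii)}] The source norm is $M$-greedy for some loopless
matroid~$M$.
\end{enumerate}
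In that case one can take for $M$ the matroid with independent sets $\cI_\star$.

\textup{(b)} Let $\cJ$ be a family of subsets of $[d]$ that contains the
singletons and is closed under taking subsets. Let $1<q<\infty$, and let the
source norm be the latent group norm with dual
$\dnorm{y}=\max_{I\in\cJ}\norm{y_I}_q$. Then $\ell_0^{\cc\cc'}$ is integer valued
if and only if $\cJ$ is the family of independent sets of a matroid.
\end{theorem}

We describe the greedy sets in \S\ref{ss:greedy} and prove a duality between
$\pi$ and $\gamma$ in \S\ref{ss:trace}. The two theorems are then proved in
\S\ref{ss:main} and \S\ref{ss:converse}.

\subsection{Description of the greedy sets}\label{ss:greedy}

The facts in this subsection are classical \cite{Gale,Edmonds}; we prove them in
the form we need. A greedy scan keeps $\rk A$ elements of each initial segment
$A$ of $\nu$. Therefore
\begin{equation}\label{eq:levels}
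|\{k:\gamma_k(y)>t\}|=\rk\{i:|y_i|>t\},\qquad t\ge0 .
\end{equation}
Thus $\gamma(y)$ does not depend on the choice of $\nu$. Also, for $I\in\cI$ and
$k\le|I|$,
\begin{equation}\label{eq:gale}
\text{the $k$th largest of the numbers $(|y_i|)_{i\in I}$ is at most }\gamma_k(y).
\end{equation}
The words ``first'', ``last'' and ``precedes'' refer to the order $\nu$.

\begin{lemma}\label{le:exchange}
Let $K\in\cI$ with $K\ne G_{|K|}(\nu)$. There are $i\in K$ and $j\notin K$ such
that $j$ precedes $i$, $K-i+j\in\cI$, and one of the following holds:
\begin{enumerate}
\item[\textup{(1)}] $K+j\in\cI$, and $i$ is the last element of $K$;
\item[\textup{(2)}] $K+j$ contains a circuit, and $i$ is its last element.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=G_{|K|}(\nu)$ and let $j$ be the first element of $G\setminus K$. An
element of $K\setminus G$ preceding $j$ would have been rejected by the scan. It
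would then form a dependent set with the elements of $G$ that precede it, all of
which lie in $K$. This is impossible, so $j$ precedes every element of the
nonempty set $K\setminus G$.

If $K+j\in\cI$, choose $i$ as in (1). Otherwise the unique circuit in $K+j$ is
not contained in $G$, so it meets $K\setminus G$. Its last element $i$ comes
after $j$, and $K-i+j\in\cI$.
\end{proof}

We call $L\in\cI$ \emph{$y$-optimal} if it satisfies the second line of
\eqref{eq:main}.

\begin{lemma}\label{le:optimal}
For $L\in\cI$ with $|L|=l$, the following are equivalent: $L$ is $y$-optimal;
$L=G_l(\nu)$ for some $\nu$ sorting $y$; and
$\norm{y_L}_1=\gamma_1(y)+\dots+\gamma_l(y)$.
\end{lemma}

\begin{proof}
Let $L$ be $y$-optimal, and let $\nu$ sort $y$ with ties broken in favor of $L$.
If $L\ne G_l(\nu)$, Lemma~\ref{le:exchange} gives an exchange with
$|y_j|>|y_i|$, a contradiction. The second property implies the third by the
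definition of $\gamma$. Under the third, \eqref{eq:gale} shows that no exchange
can increase $\norm{y_L}_1$, so $L$ is $y$-optimal.
\end{proof}

\subsection{A trace inequality for matroids}\label{ss:trace}

The maps $\pi$ and $\gamma$ play the role that singular values play for
matrices, with one map on each side of the duality.

\begin{proposition}\label{pr:trace}
Let $x\in\RR^d$.
\begin{enumerate}
\item[\textup{(1)}] The vector $\pi(x)$ is nonnegative and nonincreasing,
$\norm{\pi(x)}_1=\norm{x}_1$, and $\ell_0(\pi(x))=\rk(\supp x)$.
\item[\textup{(2)}] For every $y\in\RR^d$, we have
$\langle x,y\rangle\le\langle\pi(x),\gamma(y)\rangle$.
\item[\textup{(3)}] For every $v\in\RR^r$, there is $y\in\RR^d$ such that
$\langle x,y\rangle\ge\langle\pi(x),v\rangle$ and $\gamma(y)$ is a convex
combination of signed permutations of $v$.
\end{enumerate}
Consequently, $(f\circ\gamma)^*=f^*\circ\pi$ for every convex function
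$f:\RR^r\to\RR$ that is invariant under signed permutations.
\end{proposition}

\begin{proof}
(1) The graph of $\Lambda_x$ is the upper boundary of the convex hull of the
points $(\rk A,\norm{x_A}_1)$. As $M$ is loopless, $\Lambda_x(0)=0$. The largest
ordinate is $\norm{x}_1$, and it is reached exactly by the sets containing
$\supp x$. So the concave function $\Lambda_x$ attains its maximum $\norm{x}_1$
exactly on $[\rk(\supp x),r]$. This gives (1).

(2) Put $A_t=\{i:|y_i|>t\}$. By \eqref{eq:levels},
\[
\langle x,y\rangle\le\int_0^\infty\norm{x_{A_t}}_1\,dt
\le\int_0^\infty\Lambda_x(\rk A_t)\,dt
=\int_0^\infty\!\!\sum_{k:\,\gamma_k(y)>t}\!\!\pi_k(x)\,dt
=\langle\pi(x),\gamma(y)\rangle .
\]

(3) By (1) and the rearrangement inequality, we may assume that $v$ is
nonnegative and nonincreasing. Let $0=k_0<\dots<k_m=r$ be the integers that
delimit the maximal affine pieces of $\Lambda_x$, and let
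$\sigma_1>\dots>\sigma_m\ge0$ be the slopes. Choose sets $F_s$ with
$\rk F_s=k_s$ and $\norm{x_{F_s}}_1=\Lambda_x(k_s)$. Taking closures preserves
these equalities, so we may assume that each $F_s$ is a flat. Then
$F_0=\emptyset$ and $F_m=[d]$.

We claim that these flats are nested. Let $0<s<s'<m$, $F=F_s$ and $F'=F_{s'}$.
The set $F$ maximizes $\norm{x_A}_1-\sigma_s\rk A$, and $F'$ maximizes
$\norm{x_A}_1-\sigma_{s'}\rk A$. Comparing them with $F\cap F'$ and $F\cup F'$
respectively, and using the submodularity of the rank, we get
\begin{align*}
\sigma_s\bigl(\rk F-\rk(F\cap F')\bigr)\le\norm{x_{F\setminus F'}}_1
&\le\sigma_{s'}\bigl(\rk(F\cup F')-\rk F'\bigr)\\
&\le\sigma_{s'}\bigl(\rk F-\rk(F\cap F')\bigr).
\end{align*}
Since $\sigma_s>\sigma_{s'}$, we have $\rk F=\rk(F\cap F')$. Hence $F$ lies in
the closure of $F\cap F'$, and so in $F'$.

Let $\bar v_s$ be the mean of the $v_k$ with $k_{s-1}<k\le k_s$. Choose $y$ with
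$|y_i|=\bar v_s$ and $x_iy_i\ge0$ for $i\in F_s\setminus F_{s-1}$. A scan through
these layers, in order, sorts $y$ and keeps $k_s-k_{s-1}$ elements of the $s$th
layer. So $\gamma(y)$ is the blockwise average of $v$, which is an average of
permutations of $v$. Finally,
\[
\langle x,y\rangle=\sum_{s=1}^m\bar v_s\,\sigma_s\,(k_s-k_{s-1})
=\langle\pi(x),v\rangle .
\]

For the last assertion, (2) gives $(f\circ\gamma)^*(x)\le f^*(\pi(x))$. The
vector $y$ in (3) satisfies $f(\gamma(y))\le f(v)$, which gives the opposite
inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{ss:main}

\begin{proof}[Proof of \textup{(a)}]
By \eqref{eq:conj}, $y\in\partial_{\cc}\ell_0(0)$ means that $\tau_k(y)\le k$
for all $k$. As $\tau_k\le k\tau_1$, this is equivalent to $\tau_1(y)\le1$. From
now on, $x\ne0$.

\emph{Dependent supports.} Let $y\in\RR^d$, and let $G=G_d(\nu)$ with $\nu$
sorting $y_L$. Then $\dnorm{y_L}=\tau_d(y_L)=\dnorm{y_{L\cap G}}$, and $L\cap G$
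is independent. Hence
\[
\cc(x,y)\le\dnorm{y_{L\cap G}}\le\ell_0^{\cc}(y)+\rk L .
\]
So $y\in\partial_{\cc}\ell_0(x)$ forces $l\le\rk L$, that is, $L\in\cI$.

\emph{Formula \eqref{eq:main}.} Let $L\in\cI$. We always have
\begin{equation}\label{eq:chain}
\cc(x,y)-l\le\dnorm{y_L}-l\le\tau_l(y)-l\le\ell_0^{\cc}(y),
\end{equation}
and $y\in\partial_{\cc}\ell_0(x)$ exactly when all three inequalities are
equalities. The first equality is the first line of \eqref{eq:main}. The third
is the last line, because $\tau_k=\tau_r$ for $k\ge r$. If $L$ is $y$-optimal,
the second equality holds by Lemma~\ref{le:optimal}. It remains to show that
$y\in\partial_{\cc}\ell_0(x)$ implies that $L$ is $y$-optimal.

For such a $y$, we have $\tau_{l-1}(y)<\tau_l(y)=\dnorm{y_L}$. These relations
and $y$-optimality depend only on the moduli, so we may assume $y\ge0$. Suppose
that $j\notin L$ violates $y$-optimality. Among the $i\in L$ with
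$L-i+j\in\cI$, choose one with $y_i$ smallest, so that $y_i<y_j$. Put
$L'=L-i+j$ and $z=y_L+y_ie_j$. By the choice of $i$, the set $L$ is $z$-optimal.
Since $\norm{z_{L'}}_1=\norm{z_L}_1$, Lemma~\ref{le:optimal} shows that both $L$
and $L'$ are greedy sets for $z$. Thus $\dnorm{z_{L'}}=\tau_l(z)=\dnorm{y_L}$.

The convex function $\phi(t)=\dnorm{y_{L-i}+te_j}$ therefore satisfies
\[
\phi(0)\le\tau_{l-1}(y)<\tau_l(y)=\phi(y_i).
\]
By convexity, $\dnorm{y_{L'}}=\phi(y_j)>\tau_l(y)$. This contradicts the
definition of $\tau_l$.

\emph{Nonemptiness.} If $y\in\partial_{\cc}\ell_0(x)$, then $u=y_L$ lies in the
normal cone, and $\tau_{l-1}(u)\le\tau_{l-1}(y)<\dnorm{y_L}=\tau_l(u)$.
Conversely, let $u$ be as in the statement. Then $\tau_k(u)=\tau_l(u)$ for
$k\ge l$, so $\lambda u$ satisfies \eqref{eq:main} for large $\lambda$. This
scaling argument is that of \cite{CDL22b}.

\emph{Submodular duals.} Let $\nu$ sort $y$, let $1\le k<r$, and write
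$G_{k+1}=G_k+j$. By \eqref{eq:sub},
\[
\tau_{k+1}(y)-\tau_k(y)\le\dnorm{y_{G_{k-1}+j}}-\dnorm{y_{G_{k-1}}}
\le\tau_k(y)-\tau_{k-1}(y).
\]
For $k\ge r$ the left-hand side is zero. So $k\mapsto\tau_k(y)-k$ is concave,
and $l$ maximizes it if and only if \eqref{eq:two} holds.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
Let $|K|\le k\le r$. By \eqref{eq:gale},
$\dnorm{y_K}\le S_\star(\gamma_1(y),\dots,\gamma_k(y),0,\dots,0)$, with equality
for $K=G_k(\nu)$ when $\nu$ sorts $y$. In the same way,
$\dnorm{y}=S_\star(\gamma(y))=\dnorm{y_{G_r(\nu)}}$. So the norm is $M$-greedy
and $\tau_k$ has the stated form. Items (2) and (3) of
Proposition~\ref{pr:trace} now give $\norm{x}=S(\pi(x))$.

Let $f=\ell_0^{\cc_S}$, a finite convex function on $\RR^r$ that is invariant
under signed permutations. By \eqref{eq:conj}, $\ell_0^{\cc}=f\circ\gamma$. The
map $\pi$ is positively homogeneous, so \eqref{eq:fenchel} and
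Proposition~\ref{pr:trace} give, for $x\ne0$,
\[
\ell_0^{\cc\cc'}(x)=f^*\bigl(\pi(x)/S(\pi(x))\bigr)=\ell_0^{\cc_S\cc_S'}(\pi(x)).
\]
Both biconjugates vanish at the origin.

For the domain, part (a) lets us assume $x\ne0$ and $L\in\cI$. Then
$\ell_0(\pi(x))=l$. The point $x$ lies in $\dom\partial_{\cc}\ell_0$ if and only
if $\cc(x,y)-f(\gamma(y))\ge l$ for some $y$. The point $\pi(x)$ lies in
$\dom\partial_{\cc_S}\ell_0$ if and only if $\cc_S(\pi(x),v)-f(v)\ge l$ for
some~$v$. These conditions are equivalent by items (2) and (3) of
Proposition~\ref{pr:trace}. This proves \eqref{eq:transfer}. Formula
\eqref{eq:rank} follows from Theorem~\ref{th:known}, applied to $S$, and from
item (1).
\end{proof}

\begin{proof}[Proof of \textup{(c)}]
Here $S_\star(v)=(\sum_kw_k(v_k^\downarrow)^q)^{1/q}$ is a Lorentz norm, where
$v^\downarrow$ is the nonincreasing rearrangement of the moduli. By
\eqref{eq:levels},
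\[
\dnorm{y}^q=\int_0^\infty W\bigl(\rk\{i:|y_i|^q>t\}\bigr)\,dt .
\]
A nondecreasing concave function of a nondecreasing submodular function is
submodular. Applying this to $W$ and then to the $q$th root shows that
$\dnorm{\cdot}$ is submodular. The stated form of \eqref{eq:two} follows from
$\tau_k^q=\tau_{k-1}^q+w_k\gamma_k^q$.

\emph{Case $q>1$.} The norm $S_\star$ is strictly monotonic since $w_r>0$. By
(b), it suffices to show that $S$ is too. Suppose that $0\le\xi\le\xi'$,
$\xi_i<\xi'_i$ and $S(\xi)=S(\xi')$. Take $u\ge0$ with $S_\star(u)=1$ and
$\langle\xi,u\rangle=S(\xi)$. Then $\langle\xi',u\rangle=S(\xi')$ and $u_i=0$.
For $t>0$, it follows that
\[
S(\xi')+t\xi_i'=\langle\xi',u+te_i\rangle\le S(\xi')(1+t^q)^{1/q},
\]
which is false for small $t$.

\emph{Case $q=1$.} Let $\xi=\pi(x)/\norm{x}$, so that $S(\xi)=1$. Testing
against $\one_{[j]}$ gives $\xi_1+\dots+\xi_j\le W(j)$ for $j\le r$. Put
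$t=W^{-1}(\norm{\xi}_1)$, and write $t=k-1+\theta$ with $k\in[r]$ and
$0<\theta\le1$. The $j$th partial sum of $\xi$ is at most $\min(W(j),W(t))$,
which is the $j$th partial sum of $(w_1,\dots,w_{k-1},\theta w_k,0,\dots,0)$.
With $f=\ell_0^{\cc_S}$, rearrangement and summation by parts give, for every
$v\in\RR^r$,
\[
\langle\xi,v\rangle\le(1-\theta)\sum_{j<k}w_jv_j^\downarrow
+\theta\sum_{j\le k}w_jv_j^\downarrow\le f(v)+t .
\]
For $v=\one_{[r]}/w_k$, we have $f(v)=\max_j(W(j)/w_k-j)=W(k)/w_k-k$, and so
\[
\langle\xi,v\rangle-f(v)=\frac{W(t)-W(k)}{w_k}+k=t .
\]
Thus $\ell_0^{\cc_S\cc_S'}(\xi)=t$, and the supremum defining it is attained.
Hence $\xi\in\dom\partial_{\cc_S}\ell_0$ if and only if $t=\ell_0(\xi)$. Now
\eqref{eq:W} follows from \eqref{eq:transfer} and
Proposition~\ref{pr:trace}(1).
\end{proof}

\subsection{Proof of Theorem~\ref{th:converse}}\label{ss:converse}

\begin{proof}[Proof of \textup{(a)}]
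Write $h=\dnorm{\cdot}$ and $\rho(A)=h(\one_A)$. The family $\cI_\star$ contains
the singletons, and it is closed under taking subsets by \eqref{eq:sub}.
Condition (i) says that, for each $y$ sorted by $\nu$, one of the sets $K_k$
attains the maximum in \eqref{eq:conj}. So (iii) implies (i), with
$K_k=G_k(\nu)$ for $k\le r$ and $K_k$ arbitrary for $k>r$.

\emph{Step 1: \textup{(i)} implies \textup{(ii)}.}
If $A\in\cI_\star$ and $\lambda$ is large, then $A$ is the only maximizer in
\eqref{eq:conj} for the vector $\lambda\one_A$. Hence
\begin{equation}\label{eq:prefix}
K_{|A|}=A\quad\text{whenever $A\in\cI_\star$ is an initial segment of $\nu$.}
\end{equation}
We prove (ii) by induction on $n=|I|$. Put
\[
a=h(y+te_j)-h(y),\qquad a'=h(y+te_{j'})-h(y),
\]
and suppose that $a<a'$. List $I$ as $i_1,\dots,i_n$ by nonincreasing values of
$y$, and let $I_s=\{i_1,\dots,i_s\}\in\cI_\star$. For $1\le s\le n$, the
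induction hypothesis, monotonicity and \eqref{eq:sub} give in turn
\begin{equation}\label{eq:increments}
h(y_{I_s})\ge h(y_{I_{s-1}}+y_{i_s}e_{j'})\ge h(y_{I_{s-1}}+te_{j'})
\ge h(y_{I_{s-1}})+a' .
\end{equation}
For $n=0$ this is vacuous, so the argument also covers the base case.

Choose $\theta$ with $a<\theta<a'$; note that $\theta>0$. The vector
$z=y+te_j+te_{j'}$ is sorted by a permutation $\nu$ that begins with
$i_1,\dots,i_n,j,j'$. By (i), applied to $z/\theta$, one of the sets $K_s$
maximizes $\Psi(K)=h(z_K)-\theta|K|$. However, \eqref{eq:prefix},
\eqref{eq:increments} and the submodular bound $h(z)\le h(y)+a+a'$ give
\[
\Psi(K_s)-\Psi(I)\le
\begin{cases}
0&\text{if }s\le n,\\
a-\theta&\text{if }s=n+1,\\
a+a'-2\theta&\text{if }s\ge n+2 .
\end{cases}
\]
Each of these is less than $a'-\theta=\Psi(I+j')-\Psi(I)$. This contradiction
proves (ii).

\emph{Step 2: under \textup{(ii)}, $\cI_\star$ defines a matroid.}
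We first show that
\begin{equation}\label{eq:augment}
I\in\cI_\star\text{ and }\rho(I+j)>\rho(I)\implies I+j\in\cI_\star .
\end{equation}
For $i\in I$, apply (ii) with $y=\one_{I-i}$ and $t=1$. As
$(I-i)+i\in\cI_\star$, we get $\rho(I-i+j)\le\rho(I)<\rho(I+j)$, which proves
\eqref{eq:augment}.

Fix $A\subseteq[d]$, and call \emph{maximal} the inclusionwise maximal members
of $\cI_\star$ contained in $A$. By \eqref{eq:augment} and submodularity, a
maximal set $I$ satisfies $\rho(I)=\rho(A)$. Conversely, a member $I\subseteq A$
of $\cI_\star$ with $\rho(I)=\rho(A)$ is maximal, because $\rho$ is strictly
increasing on $\cI_\star$.

Let $I$ and $J$ be maximal, and let $i\in I\setminus J$. Since
$\rho(I-i)<\rho(J)$, submodularity gives $j\in J$ with
$\rho(I-i+j)>\rho(I-i)$, and necessarily $j\notin I$. Then $I-i+j\in\cI_\star$
by \eqref{eq:augment}, and $\rho(I-i+j)\ge\rho(I)$ by (ii). So $I-i+j$ is
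maximal. Repeating this exchange turns $I$ into $J$, whence $|I|=|J|$. Thus
$\cI_\star$ is the family of independent sets of a loopless matroid $M$.

If $C$ is a circuit of $M$ and $i\in C$, then $C-i$ is maximal in $C$, so
$\rho(C-i)=\rho(C)$. Let $z\ge0$ satisfy $z_i=\min_{k\in C}z_k$. By
\eqref{eq:sub},
\begin{equation}\label{eq:circuit}
0\le h(z)-h(z-z_ie_i)\le z_i\bigl(\rho(C)-\rho(C-i)\bigr)=0 .
\end{equation}
In words, deleting a smallest entry on a circuit does not change $h$.

\emph{Step 3: under \textup{(ii)}, the norm is $M$-greedy.}
Let $\nu$ sort $y\ge0$, and let $|K|\le k$. We must show that
$h(y_K)\le h(y_{G_k(\nu)})$. By \eqref{eq:circuit}, we may delete elements until
$K$ is independent. If $K\ne G_{|K|}(\nu)$, take $i$ and $j$ from
Lemma~\ref{le:exchange}. We claim that
\[
h(y_K)\le h(y_{K-i}+y_ie_j)\le h(y_{K-i+j}).
\]
The second inequality holds because $y_i\le y_j$. The first is trivial if
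$y_i=0$, so let $y_i>0$. In case (1) of the lemma, it is (ii) for the vector
$y_{K-i}$ and $t=y_i$. In case (2), both $i$ and $j$ carry a smallest entry of
$y_K+y_ie_j$ on the circuit, so \eqref{eq:circuit} gives equality. Each exchange
replaces an element by an earlier one. The process therefore ends at
$G_{|K|}(\nu)\subseteq G_k(\nu)$, which proves (iii).
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
If $\cJ$ defines a matroid, then \eqref{eq:rank} applies. Otherwise, some
$A\subseteq[d]$ contains maximal members of $\cJ$ of different sizes. Let
$\Omega=\{y\ge0:\supp y=A\}$. Call $I\in\cJ$ \emph{active} at $y\in\Omega$ if
$I\subseteq A$ and $\norm{y_I}_q=\dnorm{y}$. Let $\Omega_k$ be the set of points
with an active set of size $k$.

The sets $\Omega_k$ are relatively closed and cover the connected set $\Omega$.
Each maximal $I$ is active at $\one_I+\varepsilon\one_{A\setminus I}$ for small
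$\varepsilon>0$, so at least two of the $\Omega_k$ are nonempty. Hence two of
them meet. We obtain $y\in\Omega$ with active sets $I$ and $J$ of different
sizes.

Let $x^I=(y_I/\norm{y_I}_q)^{q-1}$, the power being taken entrywise, and define
$x^J$ in the same way. H\"older's inequality gives $\norm{x^I}\le1$, and we have
$\langle x^I,y\rangle=\dnorm{y}$. The same holds for $J$, so the segment
$[x^I,x^J]$ lies on the unit sphere. By \eqref{eq:conj},
$\lambda y_I\in\partial_{\cc}\ell_0(x^I)$ for large $\lambda$. Hence
$\ell_0^{\cc\cc'}(x^I)=|I|$, and likewise $\ell_0^{\cc\cc'}(x^J)=|J|$. By
\eqref{eq:fenchel}, the biconjugate is finite, convex and lower semicontinuous
on the segment. It is therefore continuous there, and takes noninteger values.
\end{proof}

\section{Examples and discussion}\label{sec:discussion}

\subsection{The matroid $\ell_p$ source norms}

Let $S$ be the $\ell_p$ norm, with $1<p<\infty$ and $1/p+1/q=1$. Let $x\ne0$
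have independent support $L$, and put
\[
u_i=\operatorname{sign}(x_i)\bigl(|x_i|/\norm{x}_p\bigr)^{p-1},\qquad
\mu=\min_{i\in L}|u_i| .
\]
On vectors supported in $L$, the source norm is the $\ell_p$ norm. So the first
line of \eqref{eq:main} says that $y_L=\lambda u$ with $\lambda\ge0$. When the
second line also holds, $L$ is a greedy set, so that $\tau_l(y)=\lambda$ and
$\tau_{l-1}(y)=\lambda(1-\mu^q)^{1/q}$. The next element kept is one of largest
modulus among the $j\notin L$ with $L+j\in\cI$. Hence
$y\in\partial_{\cc}\ell_0(x)$ if and only if
\[
y_L=\lambda u\quad\text{with}\quad\lambda\ge\frac1{1-(1-\mu^q)^{1/q}},
\]
and, for each $j\notin L$,
\[
|y_j|\le
\begin{cases}
\min\bigl\{\lambda\mu,\ ((\lambda+1)^q-\lambda^q)^{1/q}\bigr\}
&\text{if }L+j\in\cI,\\
\lambda\min_{i\in C-j}|u_i|&\text{if $L+j$ contains the circuit $C$.}
\end{cases}
\]
Three families of matroids illustrate \eqref{eq:rank}.
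\begin{itemize}
\item The uniform matroid of rank $k$ gives the $(p,k)$-support norm
\cite{AFS,MPS}. The biconjugate is $\min(\ell_0,k)$ and the domain is
$\{\ell_0\le k\}$. The cases $k=1$ and $k=d$ are the first two regimes of
\cite{LCD}.
\item A partition $\mathcal P$ of $[d]$, with one element allowed per block,
gives the norm $(\sum_{P\in\mathcal P}\norm{x_P}_1^p)^{1/p}$, known for $p=2$ as
the exclusive lasso norm. The biconjugate is the number of blocks that meet
$\supp x$.
\item For the cycle matroid of a loopless graph, the coordinates are the edges.
The domain consists of the vectors supported on forests. The biconjugate is the
number of vertices minus the number of components of the spanning subgraph with
edge set $\supp x$.
\end{itemize}

\subsection{Discussion}

First, the formula of \cite{LCD} does not carry over unchanged to all symmetric
norms. On $\RR^3$, take $\dnorm{y}=\max(\norm{y}_\infty,\norm{y}_1/2)$, $x=e_1$
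and $y=(5,5,5)$. The values of $\tau_k(y)-k$ for $k=0,1,2,3$ are $0,4,3,9/2$.
The first two lines of \eqref{eq:main} hold, and so does \eqref{eq:two}, but
$y\notin\partial_{\cc}\ell_0(x)$. So the last line of \eqref{eq:main} cannot
always be shortened.

Second, submodularity alone does not make optimal supports easy to find. For a
graph on $[d]$ with edge set $E$ and no isolated vertex, the norm
$\dnorm{y}=\sum_{\{i,j\}\in E}\max(|y_i|,|y_j|)$ is submodular. By
\eqref{eq:conj}, the supports of the vectors $x$ with
$(2,\dots,2)\in\partial_{\cc}\ell_0(x)$ are exactly the minimum vertex covers.

Third, submodularity cannot be dropped from Theorem~\ref{th:converse}(a). On
$\RR^3$, let
\[
\dnorm{y}=\max\Bigl\{\bigl(\max(|y_1|,|y_2|)^2+y_3^2\bigr)^{1/2},\
\tfrac12\norm{y}_1\Bigr\}.
\]
On vectors with at most two nonzero entries, this is the dual of a partition
matroid norm, so the subdifferential is ordinal. At $y=(1,1,1)$ we have
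$\tau_3(y)=3/2>\sqrt2=\tau_2(y)$, so the norm could only be greedy for the free
matroid. It is not, since $\dnorm{(1,1,0)}=1<\tau_2(y)$.

\section{Conclusion}

The Capra-subdifferential of $\ell_0$ has an explicit description for every
greedy source norm, and in particular for every symmetric norm and every matroid
norm. When the dual norm is submodular, the greedy norms are exactly those with
an ordinal subdifferential. For matroid norms, the biconjugate and the domain
reduce to those of the underlying symmetric norm $S$. We have given them in
closed form when $S$ and $S_\star$ are strictly monotonic, and when $S_\star$ is
a Lorentz norm. We do not give a closed form of the biconjugate for every $S$,
nor a classification of ordinal subdifferentials without submodularity.

\appendix
\section{Background on matroids}\label{app}

We refer to \cite{Oxley} for the following facts. A \emph{matroid} on $[d]$ is
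given by a nonempty family $\cI$ of \emph{independent} sets, closed under taking
subsets, such that for each $A\subseteq[d]$ all maximal independent subsets of
$A$ have the same size. This size is the \emph{rank} $\rk A$. The rank is
nondecreasing and submodular:
\[
\rk(A\cup B)+\rk(A\cap B)\le\rk A+\rk B .
\]
The matroid is \emph{loopless} if all singletons are independent.

The \emph{closure} of $A$ is $\{j:\rk(A+j)=\rk A\}$. It has the same rank as $A$
and is monotone in $A$. A \emph{flat} is a set equal to its closure, and every
closure is a flat.

A \emph{circuit} is a minimal dependent set. If $K\in\cI$ and $K+j\notin\cI$,
then $K+j$ contains a unique circuit $C$. This circuit contains $j$, and for
$i\in K$ one has $K-i+j\in\cI$ if and only if $i\in C$.

\end{document}
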